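# The cost of localizing the eigenfunctions of the Ginibre process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate the Ginibre process in a disc of radius $R$ by determinantal point processes whose Hermitian kernel has orthonormal eigenfunctions with supports of diameter at most $L$. For $1\le L\le cR$, the smallest Kantorovitch–Rubinstein error is of order $R^2/L^2$. The lower bound also holds for the quadratic matching cost. When the supports are unrestricted and the error is at most one, the $j$-th largest diameter is at least $cR/\sqrt j$, for $j$ up to a constant multiple of $R^2$. For large $R$, a multiscale construction attains this profile within a factor of order $(\log R)^{5/2}$.

## 1. Introduction

A determinantal point process (DPP) with a Hermitian kernel is usually simulated by the algorithm of [6], which takes as input the eigenvalues and an orthonormal family of eigenfunctions. Its conditional densities are cheaper to evaluate when few eigenfunctions are nonzero at any given point.

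Decreusefond and Moroz [3] exploit this for the Ginibre process in a disc of radius $R$. They cut each eigenfunction down to a ring, whose width may be of order $\sqrt{\log R}$, and they measure the error by optimal transport. These rings are thin but long. Most have diameter of order $R$, and a typical point lies in about $R\sqrt{\log R}$ of them.

One might hope for much smaller supports. The Ginibre kernel has Gaussian decay, any orthonormal basis of its range is a basis of eigenfunctions, and only the law of the process has to be approximated.

We determine how far this idea can go among all DPP with a Hermitian kernel. If the eigenfunctions have supports of diameter at most $L$, with $1\le L\le cR$, the best error is of order $R^2/L^2$ (Theorems 7 and 12). Thus supports of diameter of order $R$ cannot be avoided if the error is to stay bounded.

Few of them are needed, however. An error at most one forces the $j$-th largest diameter to exceed $cR/\sqrt j$, as long as this quantity is at least one (Corollary 8). For large $R$, we construct an approximation with error at most $1/R$ and diameters at most $C(\log R)^{5/2}R/\sqrt j$. In it, each point lies in only $O((\log R)^5)$ supports (Theorem 13).

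The obstruction is related to the Balian–Low theorem, of which [12] gives a quantitative form. It is also related to the fact that a projection with a well localized orthonormal basis has Chern number zero [8, 11, 16]. The closest quantitative result we know is due to Yu and Gao [19]. On a torus, a periodic projection of finite range can reproduce a Chern insulator exactly only if its range is proportional to the side, and they give a matching construction.

These results concern operators, and they do not bound a distance between laws. For instance, a kernel and its complex conjugate have the same law and opposite Chern numbers. Signatures of the Chern number in the law are studied in [13, 18], but not for approximation. Our lower bound recovers the Chern number, up to sign, from a coupling of small cost. Three-point correlations control its short-range part, and the variance of linear statistics controls the rest.

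Sections 2 and 3 collect what we need on DPP and on transport distances. Section 4 proves the lower bounds, and Section 5 contains the two constructions.

## 2. Determinantal point processes

We write $x=x_1+ix_2$ for a point of $\mathbf C$, $B(a,r)$ for an open disc, and $B_r=B(0,r)$. The letters $c,C$ denote positive absolute constants, which may change from line to line. For operators, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert–Schmidt norms. Inner products are linear in the second argument, and functions are identified with multiplication operators. For a configuration $\xi$, we set $\xi(h)=\sum_{x\in\xi}h(x)$.

**Definition 1.** A *kernel* is an expansion
$$K(x,y)=\sum_j\lambda_j\phi_j(x)\overline{\phi_j(y)},$$
where $0<\lambda_j\le1$, the finite or countable family $(\phi_j)$ is orthonormal in $L^2(\mathbf C)$, and $K(x,x)$ is locally integrable. We denote by $\mu_K$ the DPP with correlation functions $\det(K(x^k,x^l))_{k,l}$, and by $\mu_K^R$ its restriction to $B_R$. We set
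$$N_K(L)=\#\{j:\ \operatorname{diam}\operatorname{supp}\phi_j>L\}.$$

No regularity or periodicity is assumed. A kernel on a disc is extended by zero, so the approximations of [3] are included.

The Ginibre process $\mathfrak G$ is the stationary DPP associated with the projection
$$G(x,y)=\pi^{-1}e^{x\bar y-|x|^2/2-|y|^2/2}.$$
Its restriction $\mathfrak G^R$ to $B_R$ has $R^2$ points on average.

Let $\zeta$ have law $\mu_K$, and let $u$ be bounded with compact support. The variance of $\zeta(u)$ is $\operatorname{tr}(\bar uKu)-\operatorname{tr}(\bar uKuK)$, that is,
$$V_K(u)=\int|u|^2\sum_j\lambda_j(1-\lambda_j)|\phi_j|^2+\frac12\iint|u(x)-u(y)|^2|K(x,y)|^2\,dx\,dy.\tag{1}$$

**Lemma 1.** *If $0\le h\le1$ has compact support and $0<t\le1$, then*
$$|\mathbf E e^{it\zeta(h)}|^2\le\exp\big(-t^2(1-t^2/12)V_K(h)\big).$$

*Proof.* Let $u=e^{ith}-1$ and $X=1+K^{1/2}uK^{1/2}$. The expectation is the Fredholm determinant of $X$. Since $2\operatorname{Re}u=-|u|^2$,
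$$|\det X|^2=\det(X^*X)\le e^{\operatorname{tr}(X^*X-1)}=e^{-V_K(u)}.$$
Now apply $|e^{ia}-e^{ib}|^2\ge(a-b)^2(1-(a-b)^2/12)$ in both terms of (1). ∎

Set $\tau_K(x,y,z)=K(x,y)K(y,z)K(z,x)$. The function $\tau_G$ is translation invariant, and
$$\tau_G=|\tau_G|e^{i\alpha},\qquad \alpha(x,y,z)=\operatorname{Im}(x\bar y+y\bar z+z\bar x).$$
The next lemma is a limiting form of the classical recovery of a matrix from its principal minors [7].

**Lemma 2.** *Suppose that $\mu_{K_n}$ converges in distribution to $\mathfrak G$. Then $K_n(x,x)$ and $|K_n(x,y)|^2$, viewed as densities of measures, converge vaguely to $1/\pi$ and $|G(x,y)|^2$. Every subsequence has a further subsequence along which $\tau_{K_n}$ converges vaguely to $\tau_G$ or to $\overline{\tau_G}$. These limits hold against all bounded, compactly supported, almost everywhere continuous functions.*

*Proof.* The number of points in a disc is tight, and its variance is at most its mean. The means are therefore bounded, and so are all higher moments by Hadamard's inequality. Hence the correlation measures converge vaguely. Expanding the determinants of orders one, two and three gives the first assertion and $\operatorname{Re}\tau_{K_n}\to\operatorname{Re}\tau_G$.

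We have $|\tau_{K_n}(x,y,z)|\le K_n(x,x)K_n(y,y)K_n(z,z)$. So, along a subsequence, $\tau_{K_n}$ converges to a bounded density $\tau$. This domination also gives the last assertion. It remains to identify $\tau$.

Write $K_n(x,y)=\langle k_x,k_y\rangle$ with $k_x=(\lambda_j^{1/2}\overline{\phi_j(x)})_j\in\ell^2$. Take four distinct points $w_1,\dots,w_4$ whose triples are Lebesgue points of $\tau$, and consider the positive operators of trace one
$$A_i=\frac{\int_{B(w_i,\delta)}k_xk_x^*\,dx}{\int_{B(w_i,\delta)}K_n(x,x)\,dx}.$$
Let $\delta\to0$, with $n\to\infty$ fast enough. Then $\operatorname{tr}A_iA_j\to e^{-|w_i-w_j|^2}$ for all $i,j$, and $\operatorname{tr}A_iA_jA_l\to\pi^3\tau(w_i,w_j,w_l)$ for distinct $i,j,l$.

The top eigenvalue of $A_i$ is at least $\operatorname{tr}A_i^2$, which tends to one. Thus $\|A_i-v_iv_i^*\|_1\to0$ for some unit vectors $v_i$. A limit point of their Gram matrices is a Hermitian matrix $(m_{ij})$ such that
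$$|m_{ij}|^2=e^{-|w_i-w_j|^2},\qquad m_{ij}m_{jl}m_{li}=\pi^3\tau(w_i,w_j,w_l).$$
It follows that $|\tau|=|\tau_G|$ almost everywhere. The real parts also agree, so $\tau=|\tau_G|e^{i\epsilon\alpha}$ for a measurable sign $\epsilon(x,y,z)$.

Use subscripts for values at triples of the $w_i$. Since $(m_{ij})$ is Hermitian,
$$\epsilon_{234}\alpha_{234}\equiv\epsilon_{123}\alpha_{123}+\epsilon_{134}\alpha_{134}+\epsilon_{142}\alpha_{142}\pmod{2\pi}.$$
On the other hand, $\alpha_{234}=\alpha_{123}+\alpha_{134}+\alpha_{142}$. These last three quadratic forms are linearly independent, as is seen by setting $w_1=0$. A nontrivial integer combination of them thus belongs to $2\pi\mathbf Z$ only on a null set.

Hence $\epsilon(w_1,w_2,w_3)=\epsilon(w_2,w_3,w_4)$ almost everywhere. Using this three times gives $\epsilon(w_1,w_2,w_3)=\epsilon(w_4,w_5,w_6)$ almost everywhere, so $\epsilon$ is constant. ∎

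## 3. Distances between point processes

As in [3], $\mathcal W_{\rm KR}(\mu,\nu)$ is the infimum over couplings of $\mathbf E|\xi\Delta\zeta|$. The quadratic cost $\mathcal W_{\rm quad}$ is defined likewise from the minimum of $\frac12\sum|x-y|^2$ over perfect matchings of $\xi$ and $\zeta$. We prove the lower bound for a cost smaller than both.

**Definition 2.** For finite configurations $\xi,\zeta$ and a Borel set $B$, let $d_B(\xi,\zeta)$ be the minimum, over partial matchings $M$ between $\xi$ and $\zeta$, of
$$\frac12\sum_{\substack{(x,y)\in M\\ x\in B\text{ or }y\in B}}|x-y|^2+\#\{\text{unmatched points of }\xi\text{ or }\zeta\text{ in }B\}.$$
Let $d=d_{\mathbf C}$, and let $\mathcal W_d(\mu,\nu)$ be the infimum of $\mathbf E\,d(\xi,\zeta)$ over couplings.

Clearly $\mathcal W_d\le\min(\mathcal W_{\rm KR},\mathcal W_{\rm quad})$. For disjoint sets $B^i$ we have $\sum_id_{B^i}\le2d$, because a matched pair is counted at most twice.

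**Lemma 3.** *Let $\xi$ be a Ginibre process restricted to a bounded set, coupled with a finite point process $\zeta$. Let $h$ be Lipschitz with compact support in $B$, and let $D$ be the $2$-neighbourhood of that support. Then*
$$\mathbf E\min\big(1,|\xi(h)-\zeta(h)|\big)\le\mathbf E d_B+\operatorname{Lip}(h)\big(\operatorname{area}(D)\,\mathbf E d_B\big)^{1/2}.$$

*Proof.* The event $d_B\ge1$ has probability at most $\mathbf E d_B$. Outside it, an optimal matching pairs every point in $B$ with a point at distance less than $2$. At most $\xi(D)$ pairs meet the support of $h$, so
$$|\xi(h)-\zeta(h)|\le\operatorname{Lip}(h)\big(2\xi(D)d_B\big)^{1/2}.$$
Conclude with the Cauchy–Schwarz inequality and $\mathbf E\xi(D)\le\operatorname{area}(D)/\pi$. ∎

For upper bounds we use the following theorem ([5], and [9, §3.7] in this generality). If $0\le K\le K'\le1$ are trace class, the two DPP can be coupled so that the first is contained in the second. In particular $\mathcal W_{\rm KR}(\mu_K,\mu_{K'})\le\operatorname{tr}(K'-K)$. Comparing unordered kernels through ordered ones is a known device, see [10].

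**Lemma 4.** *For trace class operators $0\le K,K'\le1$, we have $\mathcal W_{\rm KR}(\mu_K,\mu_{K'})\le\|K-K'\|_1$.*

*Proof.* Split $H=K'-K$ into its positive and negative parts $H_\pm$. For $0<s<1$ and $0\le j\le n$, let $K_j=s(K+jH/n)$. The operator $K_j+sH_+/n$ dominates both $K_j$ and $K_{j+1}$, and it is a contraction for large $n$. Each step therefore costs at most $s\|H\|_1/n$. The total is at most $s\|H\|_1+(1-s)\operatorname{tr}(K+K')$. Let $s\to1$. ∎

*Remark 1.* Localizing the kernel, without constraining its eigenfunctions, is cheap. Let $G_L(x,y)=G(x,y)\mathbf 1_{|x-y|\le L/2}$. Schur's test gives $\|G-G_L\|\le\varepsilon:=2e^{-L^2/8}$. So $K=(1+\varepsilon)^{-2}G_L^2$ is a positive contraction whose integral kernel vanishes for $|x-y|>L$. Moreover $\|\mathbf 1_{B_R}(G-G_L)\|_2=Re^{-L^2/8}$, and Lemma 4 bounds the error in $B_R$ by $6R^2e^{-L^2/8}$.

## 4. Lower bounds for localized eigenfunctions

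Fix a smooth nondecreasing function $s$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix smooth functions $H_0,H_1,H_2$ with values in $[0,1]$ such that:

- $H_0=1$ on $B_5$, and $H_0$ has compact support in $B_6$;
- for $i=1,2$, $H_i(x)=s(x_i)$ on $B_7$, and $H_i$ has compact support in $B_8$.

Given $L$, put $h_i=H_i(\cdot/L)$ and
$$\begin{aligned}\Omega_L(K)&=\operatorname{tr}\big(h_0K[h_1,K][h_2,K]\big)\\&=\iiint h_0(x)\,\tau_K(x,y,z)\,\big(h_1(y)-h_1(z)\big)\big(h_2(z)-h_2(x)\big)\,dx\,dy\,dz.\end{aligned}$$
The operator $h_0K$ and the two commutators are Hilbert–Schmidt, so the integral converges absolutely. Its imaginary part is a local version of the Chern number. The reduction to finite rank in the next proof is the one used for Wannier bases, see [8].

**Lemma 5.** *If $P$ is a projection kernel with $N_P(L)=0$, then $\Omega_L(P)$ is real.*

*Proof.* Let $f_i(x)=s(x_i/L)$ and consider
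$$\tau_P(x,y,z)\big(f_1(y)-f_1(z)\big)\big(f_2(z)-f_2(x)\big).\tag{2}$$
Where $\tau_P$ is nonzero, the three points are within distance $L$ of each other. So $h_1,h_2$ can be replaced by $f_1,f_2$ in the integral defining $\Omega_L(P)$. Where (2) is nonzero, we also have $z\in[-L,2L]^2$, hence $x,y,z\in B_{5L}$. Therefore $\Omega_L(P)$ is the integral of (2).

Let $P'$ be the projection onto the span of those $\phi_j$ whose support meets $B_{5L}$. They are supported in $B_{6L}$, so there are at most $\int_{B_{6L}}P(x,x)\,dx<\infty$ of them. Replacing $P$ by $P'$ does not change (2). Consequently
$$\Omega_L(P)=\operatorname{tr}\big(P'[f_1,P'][f_2,P']\big)=\operatorname{tr}\big((P'f_1P')(P'f_2P')\big)-\operatorname{tr}(P'f_1f_2P').$$
Both traces are real. ∎

We now show that every disc of radius $10L$ costs a fixed amount.

**Theorem 6.** *There are constants $c_0>0$ and $L_0\ge1$ with the following property. Let $L\ge L_0$, let $K$ be a kernel with $N_K(L)=0$, and let $B\subset B_R$ be a disc of radius $10L$. Then every coupling $(\xi,\zeta)$ of $\mathfrak G^R$ and $\mu_K^R$ satisfies $\mathbf E\,d_B(\xi,\zeta)\ge c_0$.*

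*Proof.* Otherwise there are lengths $L_n\to\infty$, kernels $K_n$ with $N_{K_n}(L_n)=0$, and couplings $(\xi_n,\zeta_n)$ for which this expectation tends to zero. After a translation, the disc is $B_{10L_n}$. Below, $h_i=H_i(\cdot/L_n)$. We show that $\operatorname{Im}\Omega_{L_n}(K_n)$ has two different limits.

*Step 1: local convergence with a single orientation.* Let $a_n\in B_{9L_n}$ be any sequence. Apply Lemma 3 to $h(\cdot-a_n)$, with $h$ a fixed Lipschitz function of compact support. It shows that the translate of $\mu_{K_n}$ by $-a_n$ converges in distribution to $\mathfrak G$. So Lemma 2 applies to the translated kernels.

Choose a real continuous function $\psi_0$ of compact support with $\operatorname{Im}\iiint\psi_0\tau_G=1$, and set
$$\sigma_n(a)=\operatorname{Im}\iiint\psi_0(x-a,y-a,z-a)\,\tau_{K_n}(x,y,z)\,dx\,dy\,dz.$$
As $(a_n)$ was arbitrary, $|\sigma_n|\to1$ uniformly on $B_{9L_n}$. The function $\sigma_n$ is continuous, so it has constant sign on this disc for large $n$.

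Replacing $K_n$ by $\overline{K_n}$ changes this sign, but neither the law nor the supports. We may therefore assume $\sigma_n>0$. The limit in Lemma 2 is then $\tau_G$ for every sequence $(a_n)$. Equivalently, the three convergences in that lemma hold uniformly over translations by $a\in B_{9L_n}$.

Let $F$ be continuous with compact support in $B_8$. Let $\psi$ be bounded, compactly supported and almost everywhere continuous. Summing over unit squares in the variable $x$, we obtain
$$\frac1{L_n^2}\iiint F(x/L_n)\,\psi(y-x,z-x)\,\tau_{K_n}(x,y,z)\longrightarrow\int F\cdot\iint\psi(u,v)\,\tau_G(0,u,v)\,du\,dv.\tag{3}$$
The analogous limit holds for $|K_n(x,y)|^2$.

For fixed $r$ and $|y-x|\le2r$, we have
$$L_n\big(h_i(y)-h_i(x)\big)=\nabla H_i(x/L_n)\cdot(y-x)+O(r^2/L_n).$$
The remainder is negligible in these limits, because the mass of $K_n(x,x)\,dx$ on discs of fixed radius centred in $B_{9L_n}$ is uniformly bounded for large $n$.

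*Step 2: no variance is left at long range.* Fix $i\in\{0,1,2\}$ and let $V=\frac1{4\pi}\int|\nabla H_i|^2$, the limiting Ginibre variance of [15]. From (1) and $\int|h_i(x+u)-h_i(x)|^2dx\le\int|u\cdot\nabla h_i|^2$, we get $V_G(h_i)\le V$. Hence $|\mathbf Ee^{it\xi_n(h_i)}|^2\ge1-t^2V$.

The function $h_i$ has Lipschitz constant $O(1/L_n)$ and is supported in $B_{8L_n}$. By Lemma 3, $\xi_n(h_i)-\zeta_n(h_i)\to0$ in probability. Lemma 1 then gives
$$1-t^2V\le\exp\big(-t^2(1-t^2/12)V_{K_n}(h_i)\big)+o(1).$$
Letting $n\to\infty$ and then $t\to0$, we find $\limsup V_{K_n}(h_i)\le V$.

Let $D_i=[h_i,K_n]$. Split its integral kernel as $D_i'+D_i''$, according to whether $|x-y|\le r$ or $|x-y|>r$. By Step 1,
$$\frac12\|D_i'\|_2^2\longrightarrow\frac1{2\pi^2}\int\!\!\int_{|u|\le r}(u\cdot\nabla H_i(x))^2e^{-|u|^2}du\,dx=(1-\eta_r)V,$$
where $\eta_r=(1+r^2)e^{-r^2}$. Comparing with (1), we obtain
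$$\limsup_n\|D_i\|_2^2\le2V,\qquad\limsup_n\|D_i''\|_2^2\le2\eta_rV.\tag{4}$$
Since $r$ is arbitrary, the first term of (1) tends to zero.

*Step 3: the first limit.* Let $P_n$ be the projection onto the span of the eigenfunctions of $K_n$ with eigenvalue greater than $1/2$. It is a kernel, since $P_n(x,x)\le2K_n(x,x)$, and $N_{P_n}(L_n)=0$.

As $\min(\lambda,1-\lambda)^2\le\lambda(1-\lambda)$, Step 2 gives $\|h_i(K_n-P_n)\|_2\to0$ for $i=0,1,2$. In particular $\|D_i-[h_i,P_n]\|_2\to0$. Together with (4), this implies $\Omega_{L_n}(K_n)-\Omega_{L_n}(P_n)\to0$. By Lemma 5,
$$\operatorname{Im}\Omega_{L_n}(K_n)\longrightarrow0.$$

*Step 4: the second limit.* By (4),
$$\limsup_n\big|\Omega_{L_n}(K_n)-\operatorname{tr}(h_0K_nD_1'D_2')\big|\le C\sqrt{\eta_r}.$$
Apply (3) with $F(x)=H_0(x)s'(x_1)s'(x_2)$, whose integral is one. It gives
$$\operatorname{tr}(h_0K_nD_1'D_2')\longrightarrow\iint_{|u-v|\le r,\ |v|\le r}(u_1-v_1)\,v_2\,\tau_G(0,u,v)\,du\,dv.$$
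Here $\tau_G(0,u,v)=\pi^{-3}e^{u\bar v-|u|^2-|v|^2}$, and the integral converges absolutely as $r\to\infty$. We have
$$\frac1\pi\int e^{u\bar v-|u|^2}du=1,\qquad\frac1\pi\int u_1e^{u\bar v-|u|^2}du=\frac{\bar v}2.$$
Therefore
$$\Omega_{L_n}(K_n)\longrightarrow\frac1{\pi^2}\int\Big(\frac{\bar v}2-v_1\Big)v_2\,e^{-|v|^2}dv=-\frac i{4\pi}.$$
This contradicts Step 3. ∎

**Theorem 7.** *There are absolute constants $c,C>0$ such that, for $L\ge1$, $R\ge CL$ and every kernel $K$,*
$$\mathcal W_d(\mathfrak G^R,\mu_K^R)+N_K(L)\ge c\,\frac{R^2}{L^2}.$$
*The same bound thus holds for $\mathcal W_{\rm KR}$ and $\mathcal W_{\rm quad}$.*

*Proof.* Suppose first that $N_K(L)=0$. For $R\ge10L_0L$, the disc $B_R$ contains at least $cR^2/L^2$ disjoint discs of radius $10L_0L$. Apply Theorem 6 to each of them, with length $L_0L$, and use $\sum_id_{B^i}\le2d$.

In general we may assume $N_K(L)<\infty$. Remove from $K$ the terms counted by $N_K(L)$, and call the result $K'$. By Lemma 4, $\mathcal W_{\rm KR}(\mu_K^R,\mu_{K'}^R)\le N_K(L)$. Since $d(\xi,\zeta')\le d(\xi,\zeta)+|\zeta\Delta\zeta'|$, gluing the couplings gives
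$$\mathcal W_d(\mathfrak G^R,\mu_{K'}^R)\le\mathcal W_d(\mathfrak G^R,\mu_K^R)+N_K(L).$$
The first case applies to $K'$. ∎

**Corollary 8.** *There is an absolute constant $c>0$ with the following property. If $\mathcal W_d(\mathfrak G^R,\mu_K^R)\le1$ and $1\le j\le c^2R^2$, then at least $j$ eigenfunctions of $K$ have a support of diameter greater than $cR/\sqrt j$.*

*Proof.* For $c$ small enough, Theorem 7 applies with $L=cR/\sqrt j$ and gives $N_K(L)\ge2j-1$. ∎

## 5. Approximations of the Ginibre process

### 5.1. Orthogonalization and a lattice basis

Rings preserve orthogonality by rotation invariance. General truncations do not, but the defect can be repaired without enlarging the domains.

**Lemma 9.** *Let $(\psi_i)$ be a finite family in $L^2(\mathbf C)$, where $\psi_i$ vanishes outside a nonempty open set $D_i$. Let $E_{ij}=\langle\psi_i,\psi_j\rangle-\delta_{ij}$, and suppose that $\sum_j|E_{ij}|\le\varepsilon\le1$ for all $i$. Then there is an orthonormal family $(\phi_i)$ such that $\phi_i$ vanishes outside $D_i$ and $\|\phi_i-\psi_i\|\le2\sqrt\varepsilon$.*

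*Proof.* Choose unit vectors $e_i\in L^2(D_i)$, and $e_{ij}\in L^2(D_i\cap D_j)$ for each $i<j$ with $E_{ij}\ne0$. These spaces have infinite dimension, so the vectors can be taken orthogonal to each other and to all the $\psi_l$. Omitting the zero entries of $E$ from the sums, put
$$r_i=\sum_{j>i}|E_{ij}|^{1/2}e_{ij}-\sum_{j<i}\frac{E_{ji}}{|E_{ji}|^{1/2}}e_{ji}+\Big(\varepsilon-E_{ii}-\sum_{j\ne i}|E_{ij}|\Big)^{1/2}e_i.$$
Then $\langle r_i,r_j\rangle=\varepsilon\delta_{ij}-E_{ij}$. The functions $\phi_i=(\psi_i+r_i)/\sqrt{1+\varepsilon}$ are orthonormal, and $\|\phi_i-\psi_i\|\le\sqrt{2\varepsilon}+\varepsilon/2$. ∎

Both constructions start from the orthogonalized coherent states of Rashba, Zhukov and Efros [14]. Let $\Lambda$ be the lattice of points $a=\sqrt\pi(a'+ia'')$ with $a',a''\in\mathbf Z$. Fourier series on $\Lambda$ are taken in these integer coordinates, with dual variable $k\in[-\pi,\pi]^2$. The unitary operators
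$$T_af(z)=(-1)^{a'+a''+a'a''}e^{i\operatorname{Im}(z\bar a)}f(z-a)$$
satisfy $T_aT_b=T_{a+b}$. Let $g(z)=\kappa e^{-|z|^2/2}$. Then
$$\gamma(a):=\langle g,T_ag\rangle=\pi\kappa^2(-1)^{a'+a''+a'a''}e^{-|a|^2/2}.$$
We fix $\kappa>0$ so small that $\sum_a|\gamma(a)|e^{|a|}\le1/2$.

Define $A:\ell^2(\Lambda)\to L^2(\mathbf C)$ by $A\delta_a=T_ag$. The operator $\Gamma=A^*A$ is the convolution by $\gamma$, with symbol $\theta(k)\in[0,1/2]$.

**Lemma 10.** *We have $\theta(k)\ge c|k|^2$ on $[-\pi,\pi]^2$. In the polar decomposition $A=U\Gamma^{1/2}$, the operator $U$ is an isometry, $UU^*=G$, and $U\delta_a=T_aU\delta_0$.*

*Proof.* Put $l=k+(\pi,\pi)$. Poisson summation in $a''$ gives
$$\frac{\theta(k)}{\sqrt2\,\pi\kappa^2}=\sum_{a',j\in\mathbf Z}e^{ia'l_1-\pi a'^2/2-(l_2+\pi a'+2\pi j)^2/(2\pi)}=e^{-l_2^2/(2\pi)}|\vartheta(l_1+il_2)|^2,$$
where $\vartheta(w)=\sum_je^{-\pi j^2+ijw}$. The second equality follows by expanding the square with indices $a'+j$ and $j$. The zeros of this Jacobi function are simple and form the set $\pi+i\pi+2\pi(\mathbf Z+i\mathbf Z)$. This proves the bound on $\theta$.

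So $\Gamma$ is injective and $U$ is an isometry. Each $T_ag$ is a multiple of $G(\cdot,a)$. These functions span a dense subspace of the range of $G$, by the completeness of the von Neumann lattice [2]. Hence $UU^*=G$. Finally, $A$ intertwines the shifts with the $T_a$, and $\Gamma$ commutes with the shifts. ∎

The zero of $\theta$ is responsible for the slow decay of $U\delta_0$. We cut it out with a polynomial filter. For $n$ odd and $m\ge1$, define
$$J(y)=\Big(\frac{\sin(n\arcsin y)}{ny}\Big)^{2m},\qquad S(x)=\frac{\int_0^xJ}{\int_0^1J}=x\,p(x^2).$$
Here $J$ is an even polynomial, so $p$ is a real polynomial of degree at most $mn$.

For $0\le y\le1/(n\sqrt m)$, we have $J(y)\ge(1-\frac1{6m})^{2m}\ge2/3$. Also $J(y)\le(ny)^{-2m}$ on $(0,1]$. It follows that
$$0\le1-S(x)\le\min\big(1,\,2(nx)^{1-2m}\big),\qquad0<x\le1.\tag{5}$$
Write $S_\Gamma=S(\Gamma^{1/2})$, so that $US_\Gamma=Ap(\Gamma)$.

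The norm $\sum_a|q_a|e^{|a|}$ is submultiplicative under convolution. If $f$ is holomorphic in the unit disc and bounded there by $\|f\|_\infty$, its power series therefore gives
$$\sum_be^{|b-a|}\big|(f(\Gamma)\delta_a)_b\big|\le2\|f\|_\infty,\qquad\big\|e^{|\cdot-a|}Af(\Gamma)\delta_a\big\|\le C\|f\|_\infty.\tag{6}$$
By Bernstein's inequality, a polynomial of degree at most $N\ge1$ that is bounded by $3$ on $[1/4,3/4]$ is bounded by $e^{CN}$ on the unit disc. This applies to $p$, since $tp(t)^2\le1$ on $[0,1]$. So, for $q$ supported in a finite set $Q\subset\Lambda$,
$$\big\|\mathbf 1_{\{\operatorname{dist}(\cdot,Q)\ge t\}}Uq\big\|\le\|(1-S_\Gamma)q\|+e^{Cmn-t}\|q\|_{\ell^1}.\tag{7}$$

For $I\subset\Lambda$, let $U_I$ be the restriction of $U$ to $\ell^2(I)$.

**Lemma 11.** *If $R,t\ge1$ and $I\supset\Lambda\cap B_{R+t}$, then $\|\mathbf 1_{B_R}(G-U_IU_I^*)\mathbf 1_{B_R}\|_1\le CR^2/t^2$.*

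*Proof.* Take $m=3$. By (5) and Lemma 10,
$$\|(1-S_\Gamma)\delta_0\|^2\le C\int(1+n|k|)^{-10}dk\le C/n^2.$$
Use (7) with $n$ close to a small multiple of $t$. This gives $\int_{|z|\ge t}|U\delta_0|^2\le C/t^2$, a bound that is trivial for bounded $t$.

The operator in the statement is positive, with trace $\sum_{a\notin I}\int_{B_R-a}|U\delta_0|^2$. These discs avoid $B_t$ and cover each point at most $CR^2$ times. ∎

### 5.2. Supports of a prescribed diameter

The vectors $US_\Gamma\delta_a$ are localized but not orthonormal. We complete them by a sum of squares, as is done in quantum signal processing [4, 19].

**Theorem 12.** *For $1\le L\le R$, there is a projection kernel $K$ of finite rank such that*
$$N_K(L)=0\qquad\text{and}\qquad\mathcal W_{\rm KR}(\mathfrak G^R,\mu_K^R)\le C\,\frac{R^2}{L^2}.$$

*Proof.* For bounded $L$, take $K=0$. Assume now that $L$ is large. Let $I=\Lambda\cap B_{R+L}$ and $m=3$. The odd integer $n$ will be comparable to $L$.

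*Completion.* The Markov–Lukács theorem [17, Theorem 1.21.1] states that a polynomial of degree at most $2N$, nonnegative on $[0,1]$, equals $p_1^2+t(1-t)p_2^2$ for real polynomials of degree at most $N$. Thus
$$1-tp(t)^2=p_1(t)^2+t(1-t)p_2(t)^2,$$
where $p_1,p_2$ have degree at most $3n$. This identity bounds them by $3$ on $[1/4,3/4]$. Define
$$Y=\big(p_1(\Gamma),\ A(1-\Gamma)^{1/2}p_2(\Gamma)\big):\ \ell^2(\Lambda)\to\ell^2(\Lambda)\oplus L^2(\mathbf C).$$
Then $Y^*Y=1-S_\Gamma^2$. So the pairs $(v_a,y_a)=(US_\Gamma\delta_a,Y\delta_a)$ are orthonormal.

Let $v_a',y_a'$ be their restrictions to $B(a,C_1n)$. By (6), we can fix $C_1$ so that
$$\|v_a-v_a'\|+\|y_a-y_a'\|\le e^{-2n}.$$
Each row of the Gram matrix of the truncated pairs has at most $Cn^2$ nonzero entries. For large $n$, it thus differs from the corresponding row of the identity by at most $e^{-n}$ in $\ell^1$.

*Return to $L^2(\mathbf C)$.* Partition the plane into the square cells of $\Lambda$. In each cell, the restrictions of the $y_a'$, $a\in I$, span a space of finite dimension. Map it isometrically into $L^2$ of that cell, with range orthogonal to all the $v_a'$, $a\in I$. Let $Z$ be the direct sum of these isometries.

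The functions $\psi_a=v_a'+Zy_a'$ have the same Gram matrix as the truncated pairs, and $\psi_a$ vanishes outside $B(a,C_1n+3)$. Lemma 9 gives an orthonormal family $(\phi_a)_{a\in I}$ in the same discs, with $\|\phi_a-\psi_a\|\le2e^{-n/2}$.

Take for $n$ the largest odd integer with $2(C_1n+3)\le L$. Define $\Phi$ on $\ell^2(I)$ by $\Phi\delta_a=\phi_a$, and let $K=\Phi\Phi^*$. Then $N_K(L)=0$.

*The error.* We have
$$\phi_a-U\delta_a=(\phi_a-\psi_a)+(v_a'-v_a)-U(1-S_\Gamma)\delta_a+Zy_a'.$$
The trace norm of an operator is at most the sum of the norms of its columns, and it is unchanged by $Z$. Hence
$$\|\Phi-U_I\|_1\le C|I|e^{-n/2}+\|(1-S_\Gamma)\mathbf 1_I\|_1+\|(1-S_\Gamma^2)^{1/2}\mathbf 1_I\|_1.\tag{8}$$
By (5) and Lemma 10, both Fourier multipliers in (8) are bounded by $\omega(k)=C(1+n|k|)^{-5/2}$.

We estimate these terms by a decomposition of Birman–Solomyak type. Cover $I$ by $CR^2/n^2$ disjoint squares $Q$ of $n\times n$ lattice points. Cover $[-\pi,\pi]^2$ by a grid of squares $Q'$ of side $1/n$.

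The Fourier transform from $\ell^2(Q)$ to $L^2(Q')$ has trace norm at most $e^2$. Indeed, up to unimodular factors, both squares have a corner at the origin. The Taylor expansion of the exponential then writes the operator as a sum over $\beta\in\mathbf N^2$ of rank one operators of norm at most $n^{-|\beta|-1}n^{|\beta|+1}/\beta!$.

Since $5/2>2$, we have $\sum_{Q'}\sup_{Q'}\omega\le C$. So the right side of (8) is at most $CR^2/n^2$, and
$$\|K-U_IU_I^*\|_1\le2\|\Phi-U_I\|_1\le CR^2/L^2.$$
Conclude with Lemma 11 for $t=L$, and Lemma 4 for the restrictions of $G$ and $K$ to $B_R$. ∎

### 5.3. Supports at several scales

To approach the profile of Corollary 8, we apply $U$ to a discrete version of Alpert's wavelets [1]. Their vanishing moments keep their Fourier transforms small near the zero of $\theta$.

**Theorem 13.** *For all sufficiently large $R$, there is a projection kernel $K$ of finite rank, with eigenfunctions vanishing outside $B_{2R}$, such that*
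$$\mathcal W_{\rm KR}(\mathfrak G^R,\mu_K^R)\le\frac1R\qquad\text{and}\qquad N_K(L)\le C(\log R)^5\,\frac{R^2}{L^2}\quad\text{for all }L>0.$$
*Moreover, every point belongs to the supports of at most $C(\log R)^5$ eigenfunctions.*

*Proof.* Let $M=\lceil16\log R\rceil$. Let $I\supset\Lambda\cap B_{2R^2}$ be a square of lattice points whose side is a power of two, with $|I|\le CR^4$.

*The wavelets.* For a dyadic subsquare $Q$ of $I$ with $\ell\times\ell$ points, let $\mathcal P_Q\subset\ell^2(Q)$ be the space of restrictions of polynomials of degree less than $M$ in $(a',a'')$. For $\ell\ge2$, let $\mathcal D_Q$ be the orthogonal complement of $\mathcal P_Q$ in the sum of the spaces $\mathcal P_{Q'}$ over the four children $Q'$ of $Q$. Then
$$\ell^2(I)=\mathcal P_I\oplus\bigoplus_Q\mathcal D_Q,\qquad\dim\mathcal P_I\le M^2,\qquad\dim\mathcal D_Q\le4M^2.$$
Choose an orthonormal basis adapted to this decomposition.

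A basis vector $q\in\mathcal D_Q$ satisfies $\|q\|_{\ell^1}\le\ell$, and its moments of order less than $M$ vanish. Taylor's formula gives
$$|\hat q(k)|\le\ell\,(\sqrt2\,\ell|k|)^M/M!\,.$$
Take $m=M$, and take $n\le C\ell$ odd and so large that $n\sqrt{\theta(k)}\ge e$ for $|k|\ge1/\ell$. Splitting the Fourier integral at $|k|=1/\ell$ and using (5), we get, for large $R$,
$$\|(1-S_\Gamma)q\|^2\le2^M/(M!)^2+4e^{2-4M}\le e^{-2M}.$$
Let $D_q$ be the open $C_2M\ell$-neighbourhood of $Q$. By (7), we can fix $C_2$ so that $Uq$ has norm at most $2e^{-M}$ outside $D_q$. For the basis vectors in $\mathcal P_I$, put $D_q=\mathbf C$.

*Orthogonalization.* Apply Lemma 9 to the functions $\mathbf 1_{D_q}Uq$, with $\varepsilon=4|I|e^{-M}$. We obtain orthonormal functions $\phi_q$, vanishing outside $D_q$, with $\|\phi_q-Uq\|\le3\sqrt\varepsilon$. The projection onto their span is within $6|I|\sqrt\varepsilon\le C/R^2$ of $U_IU_I^*$ in trace norm. By Lemma 11 with $t=R^2$ and Lemma 4, its error in $B_R$ is at most $C/R^2\le1/R$.

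*Reduction to $B_{2R}$.* Discard the $q$ for which $D_q$ misses $B_R$. Call a remaining $q$ large if $\operatorname{diam}D_q>R$. The other remaining $\phi_q$ already vanish outside $B_{2R}$.

The parts outside $B_{2R}$ of the large $\phi_q$ span a space of finite dimension. Map it isometrically into $L^2(B_{2R}\setminus B_R)$, with range orthogonal to all the $\mathbf 1_{B_{2R}}\phi_q$, and replace each outer part by its image. This preserves orthonormality. Neither operation changes the kernel on $B_R\times B_R$. Let $K$ be the resulting projection.

*Counting.* There are at most $CM$ dyadic scales. At scale $\ell$, at most $CM^2(R/\ell+M)^2$ functions are retained, and they satisfy $\operatorname{diam}D_q\le CM\ell$. The number of retained $q$ with $\operatorname{diam}D_q>t$ is therefore at most
$$M^2+\sum_{\ell\ge ct/M}CM^2(R/\ell+M)^2\le C\big(M^4R^2/t^2+M^5\big).$$
For $L<4R$, a support of diameter greater than $L$ requires $\operatorname{diam}D_q>L/4$. This gives the bound on $N_K(L)$. For $L\ge4R$, we have $N_K(L)=0$.

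Finally, there are at most $CM^5$ large functions. At each scale, a given point lies in the closure of $D_q$ for at most $CM^4$ vectors $q$. Summing over the scales proves the last assertion. ∎

*Remark 2.* Theorems 7 and 12 match up to absolute constants, but the constant in the lower bound comes from compactness and is not explicit. We do not know whether the logarithmic gap between Corollary 8 and Theorem 13 can be closed. The constructions concern the size and overlap of the supports, and we make no claim about the running time of a simulation based on them.
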